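# Finite termination of the general fixed-point method with varying positive parameters for P-matrix linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The general fixed-point (GFP) method for the linear complementarity problem LCP(A, q) is known to converge under a spectral condition that forces A to be an H₊-matrix. We let its positive diagonal parameter matrix vary and prove finite termination, in exact arithmetic, for all q and all initial vectors, without strict complementarity.

For every P-matrix there is a finite set of parameter matrices such that independent random choices from it reach the solution almost surely. The expected number of steps is bounded independently of q and the initial vector. For a symmetric positive definite matrix, a finite set of scalar parameters has this property exactly when it contains the reciprocals of the eigenvalues of all principal submatrices.

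For M-matrices, and for P-matrices without zero entries, one deterministic finite sequence of parameters suffices. For tridiagonal M-matrices whose contact set is an initial segment, the Gauss–Seidel form terminates within 2n sweeps with a suitable constant parameter matrix.

## 1. Introduction

Given $A=(a_{ij})\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem LCP$(A,q)$ asks for a vector $z$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^{\mathrm T}(Az+q)=0. \tag{1.1}$$

It arises in quadratic programming, contact mechanics and option pricing [1]. Projected iterations for it go back to Cryer [2], Mangasarian [3] and Ahn [4], and are surveyed in [5].

Extending a scalar-parameter method of Shi, Yang and Huang [7], Fang [6] studied the GFP method

$$x^{(k+1)}=(I-\Omega_kA)x_+^{(k)}-\Omega_kq \tag{1.2}$$

with a constant positive diagonal matrix $\Omega_k=\Omega$. By [6, Theorem 3.2], $x_+^{(k)}$ converges to the solution if $A$ is a P-matrix and

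$$\rho(|I-\Omega A|)<1. \tag{1.3}$$

Condition (1.3) forces $A$ to be an $H_+$-matrix. Indeed, it gives $v>0$ with $|I-\Omega A|v<v$, and then $\sum_{j\ne i}|a_{ij}|v_j<a_{ii}v_i$ for every $i$. The paper [6] also treats scalar parameters for symmetric positive definite matrices, and a Gauss–Seidel form.

Later work added matrix splittings [8] and safeguarded extrapolation [9]. Varying and random stepsizes improve convergence rates in convex optimization [10, 11], and a different projection method converges for all P-matrices [12]. Finite termination is usually obtained by inspecting the iterates, selecting a face and solving a subproblem on it [13, 14].

For linear equations no inspection is needed, since Richardson's iteration terminates when its stepsizes are the reciprocal eigenvalues [15]. That argument also applies to (1.2) close to a strictly complementary solution. It fails at degenerate solutions, and it gives no bound uniform in $q$.

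We overcome both difficulties. Every step updates all components with strictly positive parameters, chosen without reference to $q$ or the iterates. We prove the following.

- For **every P-matrix**, random choices from a suitable finite set of parameter matrices give the exact solution almost surely, in uniformly bounded expected time (Theorem 3.1 and Corollary 3.1).
- For **symmetric positive definite matrices**, we determine exactly which finite sets of scalar parameters have this property (Theorem 3.2).
- For **P-matrices without zero entries** and for **M-matrices**, one deterministic finite sequence works for all $q$ and $x^{(0)}$. It can be taken scalar for symmetric M-matrices (Theorems 3.3 and 3.4).

Thus, at the price of varying $\Omega$, hypothesis (1.3) is removed and convergence becomes exact termination. We know of no earlier result of this kind for (1.2).

Section 2 contains notation and lemmas. Section 3 proves the termination theorems and ends with the option pricing matrix. Section 4 gives examples, and Section 5 concludes.

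## 2. Preliminaries

Inequalities are entrywise, $x_\pm=\max\{0,\pm x\}$, $\|\cdot\|$ is the maximum norm, and $e_i$ is the $i$th unit vector. Subvectors and submatrices are written $x_S$ and $A_{ST}$. A P-matrix has positive principal minors. An M-matrix has nonpositive off-diagonal entries and a nonnegative inverse. M-matrices and symmetric positive definite matrices are P-matrices.

**Lemma 2.1**

(i) [1, Section 3.3] $A$ is a P-matrix if and only if (1.1) has a unique solution for every $q$. In that case every $x\ne0$ has an index with $x_i(Ax)_i>0$, and some $v>0$ satisfies $Av>0$.

(ii) [16, 17] If a real matrix $B$ has positive leading principal minors, then $\Delta B$ has positive simple eigenvalues for some positive diagonal $\Delta$.

(iii) [18, Theorem 3.2] If $B\ge0$ is symmetric with eigenvalues $\mu_1\le\dots\le\mu_s$, then $(B-\mu_1I)\cdots(B-\mu_jI)\ge0$ for $1\le j\le s$.

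From now on $A$ is a P-matrix, $z^*$ solves (1.1), $w^*=Az^*+q$, and $z^{(k)}=x_+^{(k)}$. A step with a diagonal $\Omega\ge0$ fixes $z^*$ and changes the error $d=z-z^*$ into

$$d'=\max\{(I-\Omega A)d-\Omega w^*,\,-z^*\},\qquad |d'|\le|I-\Omega A|\,|d|. \tag{2.1}$$

A *schedule* is a finite sequence of positive diagonal matrices. A *weak schedule*, used only inside proofs, may also have zero diagonal entries. Either is *$\theta$-contracting* if it multiplies $\|d\|$ by at most $\theta$, for all $q$ and $x^{(0)}$. A $0$-contracting schedule is called *universal*.

A finite set $\mathcal F$ of positive diagonal matrices is *terminating* if there is an $N$ such that, for every $q$ and $x^{(0)}$, some $\Omega_0,\dots,\Omega_{N-1}\in\mathcal F$ give $z^{(N)}=z^*$.

The next lemma is auxiliary. It uses nested iteration, in the spirit of the separation of scales in [16].

**Lemma 2.2** For every $\theta>0$ there is a $\theta$-contracting schedule.

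*Proof.* We first construct a weak schedule by induction on $n$. For $n=1$ take $\Omega=1/a_{11}$.

For $n>1$ write $z=(y,t)$, and let $g(t)$ solve the first $n-1$ complementarity conditions with $z_n=t$ fixed. Each complementary index set $S\subseteq\{1,\dots,n-1\}$ is valid on a closed, possibly empty, interval of $t$, on which $g$ is affine. Hence $g$ is continuous and piecewise affine, with a Lipschitz constant independent of $q$.

The slopes of $\varphi(t)=(A(g(t),t)+q)_n$ are Schur complements $\det A_{S\cup\{n\},S\cup\{n\}}/\det A_{SS}$. They lie in a fixed interval $[\sigma_1,\sigma_2]\subset(0,\infty)$. So $t\mapsto(t-\varphi(t)/\sigma_2)_+$ contracts towards $z_n^*$ with factor $1-\sigma_1/\sigma_2$.

Alternate the map $R(y,t)=(g(t),t)$ with the step $\Omega=e_ne_n^{\mathrm T}/\sigma_2$, beginning and ending with $R$. A fixed number of alternations multiplies the error by at most $\theta/2$. Now replace each $R$ by an $\eta$-contracting weak schedule for the first $n-1$ components. Each replacement causes a deviation of at most $\eta\|z-R(z)\|=O(\eta)\|z-z^*\|$, uniformly in $q$. For small $\eta$ the result is $\theta$-contracting.

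To obtain positive entries, put the step $\Omega=I$ before a weak schedule, chosen so that the whole sequence is $\theta/2$-contracting. Let $\ell$ be its length, and add $\varepsilon I$, $0<\varepsilon\le1$, to every matrix after the first. Let $c\ge1$ bound all the norms $\|I-\Omega A\|$ involved. Put $M=c^\ell\max\{1,\|A\|\}$, and let $d$ be the initial error.

If $w_i^*>M\|d\|$, then $z_i=0$ from the first step on, in both runs. For the other indices, $|(Az+q)_i|\le2M\|d\|$ throughout. The two runs therefore end at most $2\ell c^\ell M\varepsilon\|d\|$ apart, and a small $\varepsilon$ suffices. □

A *coordinate cone* $K\subseteq\mathbb R^n$ is a product of factors $\{0\}$, $[0,\infty)$ and $\mathbb R$. Let $S$ index its nonzero factors, let $F\subseteq S$ index its factors $\mathbb R$, and let $\Pi_K$ be the projection onto $K$. The *model iteration* on $K$ is

$$\Phi_\Omega(x)=\Pi_K(x-\Omega Ax).$$

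Its composition along a weak schedule $W$ is denoted by $\Phi_W$. This map is piecewise linear and positively homogeneous in $x$, and jointly continuous in $x$ and the parameters.

We say that $W$ *annihilates* $x$ if $\Phi_W(x)=0$. A family of schedules *covers* a subset of $K$ if each of its points is annihilated by some member.

**Lemma 2.3** Let a finite family $\mathcal W$ of schedules, of lengths less than $\ell$, cover every coordinate cone. Let $\Omega$ be a positive diagonal matrix. Choose $b,c\ge1$ so that $\Omega$ and all matrices occurring in $\mathcal W$ have diagonal entries in $[1/b,b]$, and each such matrix $\Omega'$ satisfies $\|I-\Omega'A\|\le c$. Let $V$ be a $\theta$-contracting schedule with $\theta=(\ell b^2c^{2\ell})^{-1}$.

Then for every $q$ and $x^{(0)}$ there are $W_1,\dots,W_{n+1}\in\mathcal W$ such that the schedule

$$(\Omega,W_1,V),\ \dots,\ (\Omega,W_{n+1},V)$$

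ends at $z^*$.

*Proof.* Put $M=bc^\ell$ and $\tau_i=z_i^*+w_i^*$. Suppose a round starts with error $d\ne0$. Define

$$J=\{i:\tau_i<M\|d\|\},\qquad \tau=\max_{i\in J}\tau_i,$$

with $\tau=0$ if $J$ is empty. Let $K$ have the factor $[0,\infty)$ for $i\in J$. For $i\notin J$, let its factor be $\mathbb R$ if $z_i^*>0$, and $\{0\}$ if $w_i^*>0$.

During the steps $(\Omega,W)$, for any $W\in\mathcal W$, the linear term in (2.1) has norm at most $c^\ell\|d\|$. So (2.1) agrees with the model step in the components outside $J$. In the components of $J$ it differs from the model step by at most $b\tau$.

After the first step, the error is within $\tau$ of a point of $K$. Choose $W$ to annihilate that point. After $W$ the error is at most $\ell bc^\ell\tau$, and after $V$ it is at most $\tau/M$.

If $J$ is empty, the error is now zero. Otherwise the next set $J$ lies in $\{i:\tau_i<\tau\}$ and is strictly smaller. Hence $n+1$ rounds suffice. □

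In particular, **if each coordinate cone is annihilated by a single schedule, then a universal schedule exists.** To see this, let $\mathcal W$ consist of the concatenation of those schedules, and take $V$ from Lemma 2.2.

**Lemma 2.4** Let $\mathcal A$ be a set of positive diagonal matrices. If the schedules over $\mathcal A$ cover $K$, then finitely many of them do.

*Proof.* We prove the conclusion for every polyhedral cone $X\subseteq K$, by induction on $\dim X$. Dimension zero is trivial.

Let $x\in X$ be a unit vector, and let $W$ annihilate it. Write $X$ as a finite union of closed polyhedral cones on which $\Phi_W$ is linear. Those containing $x$ fill a neighbourhood of $x$ in $X$.

On each of these cones the linear map has $x$ in its kernel. Its image is therefore a polyhedral cone in $K$ of dimension less than $\dim X$. By induction, finitely many continuations of $W$ cover the neighbourhood. Compactness of the unit sphere and homogeneity finish the proof. □

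Associate with $K$ a directed graph on $S$. For $i\ne j$, it has an arc $j\to i$ when $a_{ij}\ne0$, except when $a_{ij}>0$ and $i,j\notin F$. A *terminal component* is a strongly connected component that no arc leaves.

**Lemma 2.5** For every nonzero $x\in K$ there is a terminal component $G$ with the following property. If $v\in K$ vanishes outside $G$, then some weak schedule, zero outside $S$, takes $x$ to a positive multiple of $v$.

*Proof.* One weak step can move any chosen components to any values allowed by $K$, provided each $x_i$ moves in the direction of $-(Ax)_i$. By Lemma 2.1(i), we can therefore remove nonzero components one at a time until only one, with index $j_0$, is left. Let $G$ be a terminal component reachable from $j_0$.

Consider the points $y\in K$ with $y_j=\sigma M$ for one index $j$, where $\sigma=\pm1$, and $y_i\in\{0,v_i\}$ for $i\ne j$. Choose $M>\|v\|$ so large that, at all these points, $(Ay)_i$ has the sign of $\sigma a_{ij}$ whenever $a_{ij}\ne0$. By homogeneity, we may assume that we are at such a point with $j=j_0$.

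If $j\in F$, one step reverses $\sigma$. If $j\to i$, then after a possible reversal we have $i\in F$ or $\sigma a_{ij}<0$. One step now sets $y_j=v_j$ and $y_i=\pm M$, with the plus sign if $i\notin F$.

Follow a walk from $j_0$ through all vertices of $G$, and at its last vertex $j$ set $y_j=v_j$. The result is $v$. □

## 3. Finite termination of the general fixed-point method

We begin with arbitrary P-matrices, and then turn to scalar parameters and deterministic schedules.

**Theorem 3.1** Every P-matrix has a terminating set of positive diagonal matrices.

*Proof.* By Lemmas 2.2 and 2.3, it suffices to cover each coordinate cone $K$ by a finite family. We use induction on $|S|$, the case $S=\emptyset$ being trivial. By Lemma 2.4, we only need to annihilate a given nonzero $x\in K$.

Take $G$ from Lemma 2.5. By Lemma 2.1(i), there is a vector $v$, zero outside $G$, with $v_G>0$ and $A_{GG}v_G>0$. Put

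$$Z=\{i\in S\setminus G:A_{iG}=0\},\qquad C=S\setminus(G\cup Z).$$

No arc leaves $G$. Hence every $i\in C$ satisfies $i\notin F$, $A_{iG}\ge0$ and $(Av)_i>0$.

Let $K_Z$ have the factors of $K$ on $Z$, and $\{0\}$ elsewhere. By induction, a finite family covers $K_Z$. Put the step $I$ before each member, and replace all diagonal entries indexed by $G$ with $\varepsilon>0$. For small $\varepsilon$, the runs of these schedules in $K$ starting at $v$ stay supported in $G$ and satisfy

$$y_G>0,\qquad (Ay)_{G\cup C}>0. \tag{3.1}$$

Fix this $\varepsilon$. By continuity, (3.1) holds along all these runs from every point of a neighbourhood $\mathcal U$ of $v$ in $K$. Shrink $\mathcal U$ so that $y_C<(Ay)_C$ on it. Then $y_C=0$ from the first step on.

Since $A_{ZG}=0$, the subvector $y_Z$ then follows the model iteration on $K_Z$. One of the schedules therefore ends with $y_C=0$ and $y_Z=0$. A last step, with entries $y_i/(Ay)_i>0$ on $G$ and $1$ elsewhere, gives zero.

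Thus every point of $\mathcal U$ can be annihilated. Lemma 2.5 takes $x$ to a positive multiple of $v$. Replacing the zero parameters by small positive ones takes $x$ to a positive multiple of a point of $\mathcal U$. □

The successful sequence need not be known in order to use Theorem 3.1.

**Algorithm 1** GFP method with a finite parameter set $\mathcal F$

1. Choose $x^{(0)}$, assign a positive probability to each member of $\mathcal F$, and set $k=0$.
2. If $\min(x_+^{(k)},Ax_+^{(k)}+q)=0$, return $x_+^{(k)}$.
3. Draw $\Omega_k\in\mathcal F$ independently, apply (1.2), increase $k$, and go to step 2.

**Corollary 3.1** Let $\mathcal F$ be terminating with bound $N$, and let $p$ be the smallest assigned probability. For all $q$ and $x^{(0)}$,

$$\Pr\big(z^{(jN)}\ne z^*\big)\le(1-p^N)^j\qquad(j\ge1).$$

So Algorithm 1 stops almost surely, after at most $Np^{-N}$ steps on average.

*Proof.* Whatever the current iterate, the next $N$ draws form a successful sequence with probability at least $p^N$. Every step fixes $z^*$. □

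Conversely, a uniform bound on the expected number of steps makes $\mathcal F$ terminating, because some run is no longer than the average.

**Remark.** If $\Omega$ satisfies (1.3), adjoin it to $\mathcal F$ and give it probability $1-\varepsilon$. By (2.1), $\mathbb E|d^{(k)}|\le B^k|d^{(0)}|$, where $B=\mathbb E|I-\Omega_0A|$. Since $\rho(B)\to\rho(|I-\Omega A|)$ as $\varepsilon\to0$, finite termination costs an arbitrarily small loss in the rate bound of [6], taken in expectation.

Next let $\Lambda(A)$ be the set of eigenvalues of all principal submatrices of $A$.

**Theorem 3.2** Let $A$ be symmetric positive definite, and let $H$ be a finite set of positive numbers. Then $\{hI:h\in H\}$ is terminating if and only if $1/\lambda\in H$ for every $\lambda\in\Lambda(A)$.

*Proof. Necessity.* Let $u$ be an eigenvector of $A_{SS}$ for $\lambda$, extended by zeros. Choose $q$ so that $z_i^*>0$ on $S$ and $w_i^*>0$ off $S$. Start at $z^*+\varepsilon u$. For small $\varepsilon$, all runs of length $N$ over $H$ keep the support $S$. Their final errors are $\varepsilon\prod_k(1-h_k\lambda)u$, so some $h_k$ must equal $1/\lambda$.

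*Sufficiency.* Scale $A$ so that $\lambda_{\max}=1$. Then $1\in H$, and $T=I-A$ is positive semidefinite with $\|T\|_2<1$. Repeating the step $h=1$ gives $\theta$-contracting schedules for every $\theta>0$. By Lemmas 2.3 and 2.4, it remains to annihilate a given point $x_0$ of a coordinate cone $K$ by steps from $H$.

Let $x_{k+1}=\Pi_K(Tx_k)$. We may assume that no $x_k$ vanishes.

*Step 1: a limiting direction.* Put

$$u_k=\frac{x_k}{\|x_k\|_2},\qquad r_k=u_k^{\mathrm T}Tu_k,\qquad \gamma_k=\frac{\|x_{k+1}\|_2}{\|x_k\|_2}.$$

The projection satisfies $y^{\mathrm T}\Pi_Ky=\|\Pi_Ky\|_2^2$, and $u^{\mathrm T}y\le u^{\mathrm T}\Pi_Ky$ for $u\in K$. With the Cauchy–Schwarz inequality this gives

$$r_k\le\gamma_k=u_{k+1}^{\mathrm T}Tu_k\le\sqrt{r_kr_{k+1}}.$$

Hence $r_k\le\gamma_k\le r_{k+1}$, and both sequences increase to a number $\gamma\in(0,1)$, the *rate* of the orbit.

A limit point $v$ of $(u_k)$ satisfies $\gamma=v^{\mathrm T}Tv\le v^{\mathrm T}\Pi_K(Tv)\le\|\Pi_K(Tv)\|_2=\gamma$. Therefore $\Pi_K(Tv)=\gamma v$.

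Put $\lambda=1-\gamma$ and $w=(A-\lambda I)v$. Then $w_S\ge0$, and $w_i=0$ whenever $i\in F$ or $v_i\ne0$. Thus $v$ is a cone eigenvector in the sense of [19], and $\lambda\in\Lambda(A)$. In particular, only finitely many rates are possible.

Form $K'$ from $K$ by changing a factor $[0,\infty)$ to $\mathbb R$ where $v_i>0$, and to $\{0\}$ where $w_i>0$. For fixed $0<h<1/\lambda$ and all sufficiently small $y\in\mathbb R^n$, inspection of each component gives

$$\Pi_K\big((I-hA)(v+y)\big)=(1-h\lambda)v+\Pi_{K'}\big((I-hA)y\big). \tag{3.2}$$

*Step 2: convergence of $\gamma^{-k}x_k$.* Let $Q(x)=x^{\mathrm T}(\gamma I-T)x$. Then $Q(x_k)\ge0$, because $r_k\le\gamma$. Also $Q(tv+y)=Q(y)$ for $y\in K'$, because $w$ is orthogonal to $v$ and to $K'$.

Let $\delta>0$ be small. Applying (3.2) with $h=1$ when $u_{k-1}$ is close to $v$, we find $k$ such that

$$x_k=t(v+y),\qquad t>0,\quad y\in K',\quad \|y\|_2\le\delta.$$

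Then $x_{k+1}=t(\gamma v+y')$, where $y'=\Pi_{K'}(Ty)$. Both $Q(y)$ and $Q(y')$ are nonnegative, so

$$\|y'\|_2^2=y'^{\mathrm T}Ty\le(y'^{\mathrm T}Ty')^{1/2}(y^{\mathrm T}Ty)^{1/2}\le\gamma\|y'\|_2\|y\|_2.$$

Thus $\|y'/\gamma\|_2\le\delta$, and the argument repeats. With $t'=t\gamma^{-k}$ we obtain $\|\gamma^{-l}x_l-t'v\|_2\le\delta t'$ for all $l\ge k$.

One choice of $\delta\le1/2$ shows that $\gamma^{-l}x_l$ is bounded and bounded away from zero. Letting $\delta\to0$ shows that it converges to a positive multiple of $v$. Rescale $v$ and $w$ so that the limit is $v$.

*Step 3: annihilation.* We claim that one schedule over $H$, with all steps at most $1/\lambda$, annihilates $x_k$ for every large $k$. We use induction on the rate, for all coordinate cones at once.

By (3.2), the sequence $y_k=x_k-\gamma^kv=o(\gamma^k)$ eventually satisfies $y_{k+1}=\Pi_{K'}(Ty_k)$. If it eventually vanishes, let $W'$ be empty. Otherwise Step 2, applied to $y_k$, shows that its rate is less than $\gamma$. Induction then supplies a schedule $W'$, with steps less than $1/\lambda$, that annihilates $y_k$ in $K'$ for all large $k$.

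By (3.2), $W'$ takes $x_k$ to a positive multiple of $v$ when $k$ is large. The step $1/\lambda$ then gives a multiple of $\Pi_K(-w)=0$. This proves the claim, and so $x_0$ can be annihilated. □

**Remark.** The linearization in the necessity proof also shows that $\Omega$ must in general vary. If $\{\Omega\}$ is terminating, then every principal submatrix of $I-\Omega A$ is nilpotent. This is impossible when $a_{ij}a_{ji}\ne0$ for some $i\ne j$.

We now remove the random choices for two classes. The first is open, dense and of full measure among P-matrices.

**Theorem 3.3** Every P-matrix without zero entries has a universal schedule.

*Proof.* We use induction on $n$, the case $n=1$ being clear. It suffices to annihilate each coordinate cone $K$ by one schedule.

Let $S'\subseteq S$ with $|S'|<n$, and extend a universal schedule for $A_{S'S'}$ by zeros. Its output $y$ from $x\in K$ has the following property.

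(∗) The vector $y$ depends only on the components of $x$ outside $S'$. Moreover $y_i(Ay)_i=0$ on $S'$, and $(Ay)_i=0$ on $S'\cap F$.

To see this, add a large constant to the components in $S'\cap F$. The finitely many model iterates on $S'$ become iterates of (1.2) for an LCP with matrix $A_{S'S'}$, with those components positive. They end at its unique solution. The same constant can be used for any two starting points, which proves (∗).

If $|S|<n$, take $S'=S$. The output is then always zero, and the parameters outside $S$ may be made positive without effect. So assume $|S|=n$.

By the proof of Theorem 3.1, $K$ is a finite union of closed cones $\Phi_W^{-1}(0)$. One of them, say $Y$, has nonempty interior. If $K=\mathbb R^n$, then $Y$ is a subspace, so $Y=K$ and we are done. Otherwise define

$$X_m(\delta)=\{x\in K:\max_{i\ge m}|x_i|\ge\delta\|x\|\},$$

so that $K=X_1(1)$. For each $\delta\in(0,1]$ we construct a schedule that maps $X_m(\delta)$ into some $X_{m+1}(\delta')$ if $m<n$, and annihilates it if $m=n$. Concatenating these schedules proves the theorem.

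Let $\Sigma$ be the compact set of unit vectors in $X_m(\delta)$, and let $\Sigma_0$ consist of those that vanish beyond index $m$. By (∗) with $S'=\{1,\dots,m-1\}$, a weak schedule takes each $x\in\Sigma_0$ to $|x_m|v^\pm$. The sign is that of $x_m$, and $v^\pm$ are fixed vectors with $v_m^\pm=\pm1$.

*Case 1: $F=\emptyset$.* Apply Lemma 2.5 to $v^+$ in the orthant of the first $m$ components. Choose the target $v$ with $v_G>0$ and $A_{GG}v_G>0$. Since no arc leaves $G$ and no entry of $A$ vanishes, $(Av)_i>0$ for all $i\le m$. One more step, with large parameters on these indices, makes the first $m$ components strictly negative before projection.

This strict negativity persists on a fixed neighbourhood of $\Sigma_0$ when all zero parameters are replaced by any small $\varepsilon>0$. There the first $m$ output components vanish. On the rest of $\Sigma$, the quantity $\max_{i>m}|x_i|$ is bounded below and changes by $O(\varepsilon)$. This gives the required schedule for $m<n$. It does so for $m=n$ as well, since then $\Sigma=\Sigma_0$.

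*Case 2: $0<|F|<n$.* Number the indices from the outset so that $1\in F$ and $n\notin F$. First let $m<n$.

If $m=1$, then $v^\pm=\pm e_1$. If $m>1$, property (∗) and Lemma 2.1(i) give $(Av^\pm)_1=0$ and $v_m^\pm(Av^\pm)_m>0$. A step on component $m$ therefore changes that component, and makes $(Ay)_1\ne0$ because $a_{1m}\ne0$. A large step on component $1$ then brings the directions arbitrarily close to $\{e_1,-e_1\}$.

Put $R=I-2e_1e_1^{\mathrm T}A/a_{11}$ and

$$\psi(y)=\max\{0,-2(Ay)_n\}-(ARy)_n.$$

We have $\psi(\pm e_1)=|a_{n1}|>0$. So the preceding steps give a weak schedule $W_0$, zero beyond index $m$, such that $\psi\circ\Phi_{W_0}$ has a positive lower bound on a neighbourhood of $\Sigma_0$. Append the three steps

$$2\beta e_ne_n^{\mathrm T},\qquad 2e_1e_1^{\mathrm T}/a_{11},\qquad \beta e_ne_n^{\mathrm T}.$$

Applied to $y\in K$, they give a last component of at least $\beta\psi(y)-O(\beta^2)\|y\|$. For small $\beta>0$ this is positive for starting points in that neighbourhood. On the rest of $\Sigma$, the quantity $\max_{i>m}|x_i|$ is bounded below and changes by $O(\beta)$.

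Every output from $\Sigma$ thus has a nonzero component beyond index $m$. By compactness, this holds with a uniform lower bound, also after the zero parameters are replaced by small positive ones.

Finally let $m=n$. All of $\Sigma$ has been sent to the ray through $v^+$. The graph is strongly connected, since $1\in F$ and no entry of $A$ vanishes. Lemma 2.5 sends this ray into the interior of $Y$. By compactness of $\Sigma$, this persists when the zero parameters are made slightly positive. The schedule that annihilates $Y$ completes the construction. □

**Theorem 3.4**

(i) Every M-matrix has a universal schedule.

(ii) A symmetric M-matrix has a universal schedule consisting of matrices $\lambda^{-1}I$ with $\lambda\in\Lambda(A)$, and of length $O(nm\kappa\log(2n\kappa))$. Here $\kappa=\lambda_{\max}/\lambda_{\min}$, and $m\le n2^{n-1}$ is the sum of the orders of the distinct irreducible principal submatrices. Matrices of order one count as irreducible.

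*Proof.* Fix a coordinate cone and put $B=A_{SS}$. On $S$, a model step has the form

$$x\mapsto(I-\Omega B)x+u,\qquad u\ge0,$$

where $u=0$ if $(I-\Omega B)x\ge0$.

Suppose the matrices $T_j=I-\Omega_jB$, $1\le j\le r$, commute and satisfy

$$T_1\cdots T_j\ge0\quad(1\le j<r),\qquad T_1\cdots T_r=0. \tag{3.3}$$

Run first $\Omega_r,\dots,\Omega_1$. The initial vector contributes zero to the result, and each correction $u$ is multiplied by a nonnegative matrix. So the result is nonnegative. Now run $\Omega_1,\dots,\Omega_r$. By (3.3) no correction occurs, and the result is zero. These two passes annihilate the whole cone.

(i) Suppose $B$ is irreducible. By Lemma 2.1(ii), some $\Delta B$ has eigenvalues $0<\lambda_1<\dots<\lambda_s$. Choose $h>0$ with $h\lambda_s<1$ and $T=I-h\Delta B\ge0$. By the Perron–Frobenius theorem, $T^t/(1-h\lambda_1)^t$ tends to the entrywise positive spectral projector for $\lambda_1$. Hence, for large $t$,

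$$T^t\prod_{i>j}(I-\Delta B/\lambda_i)>0\qquad(1\le j\le s).$$

So $t$ copies of $h\Delta$, followed by $\Delta/\lambda_s,\dots,\Delta/\lambda_1$, satisfy (3.3).

If $B$ is reducible, permute it to block lower triangular form with irreducible diagonal blocks. Annihilate the blocks in order, using any positive parameters on the other indices. Once the leading blocks vanish, they stay zero. Lemmas 2.2 and 2.3 now give (i).

(ii) Scale $A$ so that $\lambda_{\max}=1$. Apply Lemma 2.1(iii) to $I-B\ge0$. It shows that the reciprocal eigenvalues of $B$, in increasing order and with multiplicity, satisfy (3.3).

By symmetry, the irreducible blocks of any $A_{SS}$ are uncoupled. Concatenating the two passes for all distinct irreducible principal submatrices therefore annihilates every coordinate cone in $2m$ steps.

Apply Lemma 2.3 with $\Omega=I$, $\ell=2m+1$, $b=\kappa$ and $c=\sqrt n\,\kappa$. A run of $t$ steps $I$ is $\sqrt n(1-1/\kappa)^t$-contracting. So $V$ needs $O(m\kappa\log(2n\kappa))$ steps, and there are $n+1$ rounds. □

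By Theorem 3.2, the schedule in (ii) uses the smallest possible set of scalar parameters.

We finish with the option pricing matrix of [6, 7],

$$A=\operatorname{tridiag}(-\mu,\,1+2\mu,\,-\mu),\qquad \mu>0. \tag{3.4}$$

Here $m=n(n+1)/2$ and $\kappa\le1+4\mu$. Theorem 3.4 gives a scalar universal schedule of length $O\big(n^3(1+\mu)\log(2n(1+\mu))\big)$.

When the exercise region is an initial segment of the grid, even a constant parameter matrix suffices in the Gauss–Seidel form of [6]:

$$x^{(k+1)}=(I-\Omega(D-U))x_+^{(k)}+\Omega Lx_+^{(k+1)}-\Omega q. \tag{3.5}$$

Here $D$, $-L$ and $-U$ are the diagonal, strictly lower and strictly upper parts of $A$. Ishiwata and Muroya [20] used elimination pivots to make linear SOR nilpotent. The next theorem shows that termination survives the projection. Its hypothesis on the solution is the one behind the direct Brennan–Schwartz algorithm [21], which remains cheaper.

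**Theorem 3.5** Let $A$ be a tridiagonal M-matrix. Put $p_n=a_{nn}$, $p_i=a_{ii}-a_{i,i+1}a_{i+1,i}/p_{i+1}$ for $i<n$, and $P=\operatorname{diag}(p_i)$. Suppose that, for some $0\le s\le n$, we have $z_i^*=0$ for $i\le s$ and $w_i^*=0$ for $i>s$. Then (3.5) with $\Omega=P^{-1}$ gives $z^{(2n-s)}=z^*$ for every $x^{(0)}$.

*Proof.* Each $p_i$ is a quotient of principal minors, and so is positive. Also $D-P=UP^{-1}L$. Put $E=UP^{-1}$, which is nonnegative and strictly upper triangular, and $y^{(k)}=(P-L)d^{(k)}$. Then (3.5) gives

$$P(x^{(k+1)}-z^*)=Ey^{(k)}+Ld^{(k+1)}-w^*, \tag{3.6}$$

$$y^{(k+1)}=Ey^{(k)}-w^*+Px_-^{(k+1)}. \tag{3.7}$$

Let $f=n-s$. For $i>s$, (3.7) gives $y_i^{(k+1)}\ge(Ey^{(k)})_i$. Working down from $i=n$, we get $y_i^{(k)}\ge0$ for $i>s$ and $k\ge f$. Since $d_i\ge0$ for $i\le s$ and $p_id_i=y_i+(Ld)_i$, it follows that $d^{(k)}\ge0$ for $k\ge f$.

By (3.6), $x_i^{(k+1)}\ge0$ for $i>s$ and $k\ge f$. For these indices (3.7) becomes $y_i^{(k+1)}=(Ey^{(k)})_i$. Hence $y_i^{(k)}=0$ for $i>s$ and $k\ge2f$.

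Now let $i\le s$. If $x_i^{(k+1)}\ge0$, then $y_i^{(k+1)}\le(Ey^{(k)})_i$. Otherwise $d_i^{(k+1)}=0$, and $y_i^{(k+1)}=-(Ld^{(k+1)})_i\le0$. Working down from $i=s$ gives $y^{(2f+s)}\le0$. Since $(P-L)^{-1}\ge0$, we obtain $d^{(2f+s)}\le0$, and so $d^{(2f+s)}=0$. □

## 4. Numerical examples

The following examples use exact arithmetic and can be checked by hand.

**Example 4.1** Take (3.4) with $n=2$ and $\mu=1$, so that $\Lambda(A)=\{2,3,4\}$. By Theorem 3.2, the smallest terminating set of scalars is $\{1/2,1/3,1/4\}$.

For $q=(-3,1)^{\mathrm T}$, the solution $z^*=(1,0)^{\mathrm T}$ is degenerate. Start at $(1,16)^{\mathrm T}$. The choice $\Omega=D^{-1}$ recommended in [6] gives $\|d^{(k)}\|=16\cdot3^{-k}$. The two passes $1/2,1/4,1/4,1/2$ give

$$(1,16)\to(9,0)\to(3,2)\to(2,1)\to(1,0).$$

The first pass would solve any linear system with this matrix, but the projection makes it insufficient here.

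**Example 4.2** The matrix

$$A=\begin{pmatrix}1&-4\\1&1\end{pmatrix}$$

is a P-matrix, but is neither positive definite nor an $H_+$-matrix. So (1.3) fails for every $\Omega$. Its eigenvalues are $1\pm2\mathrm i$, so linearization at a positive solution shows that no set of scalars is terminating. Theorem 3.3 nevertheless gives a universal schedule of positive diagonal matrices.

**Example 4.3** Take (3.4) with $n=3$, $\mu=1$ and $q=(2,-2,-2)^{\mathrm T}$. Theorem 3.5 prescribes $\Omega=\operatorname{diag}(8/21,3/8,1/3)$. From zero, (3.5) produces $z^{(1)}=(0,3/4,11/12)^{\mathrm T}$ and then the solution $z^{(2)}=(0,1,1)^{\mathrm T}$.

## 5. Conclusions

With varying positive diagonal parameters, the GFP method reaches the exact solution for every P-matrix, including at degenerate solutions. Random choices from a suitable finite set suffice in general. One deterministic schedule suffices for M-matrices and for P-matrices without zero entries. For symmetric positive definite matrices, the terminating sets of scalars are determined exactly.

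These results concern exact arithmetic and are not claims of practical efficiency. Theorems 3.1–3.3 and 3.4(i) give no explicit bound on the number of steps, and $\Lambda(A)$ can be exponentially large. Whether every sparse P-matrix has a single universal schedule is left open.
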